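\documentclass[12pt]{iopart}
\usepackage{iopams}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\re}{\mathrm{Re}\,}
\newcommand{\im}{\mathrm{Im}\,}
\newcommand{\eps}{\varepsilon}
\newcommand{\pf}{\noindent{\it Proof.} }
\newcommand{\qed}{\hfill$\square$\medskip}

\begin{document}

\title[Decay rates of close pairs]{Decay rates of close pairs in the
Euclidean random Green's matrix of a dense cloud}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the scalar Green's matrix of independent uniform points in a convex
three-dimensional region of size $L$, and its eigenvalues that belong to pairs
of points at a distance $r$, with $4\pi\rho r/k_0^2$ in a fixed compact
interval of $(1,\infty)$. We prove that when first $L$ and then the density
$\rho$ tend to infinity, all but a vanishing fraction of these pairs have a
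mode with decay rate $\exp[-2\kappa d+o(L)]$. Here $d$ is the depth of the pair
and $\kappa^2=4\pi\rho r-k_0^2$. The lower bound on the rate comes from a sum
rule for the logarithm of the radiated power.
\end{abstract}

\section{Introduction}

Multiple scattering of a scalar wave by $N$ identical resonant points is
governed by the Euclidean random matrix
\begin{equation}
G_{ij}=(1-\delta_{ij})\frac{\exp(\rmi k_0r_{ij})}{k_0r_{ij}},
\qquad r_{ij}=|r_i-r_j|.
\end{equation}
An eigenvalue $\lambda$ describes a mode with decay rate $\Gamma=1+\im\lambda$.
Skipetrov and Goetschy \cite{sg} drew attention to two features of this
spectrum. The first consists of two spirals, traced by the eigenvalues
$\pm\exp(\rmi k_0r)/k_0r$ of isolated pairs \cite{rusek}. They were seen at
every density simulated, and the lower one has $\Gamma\simeq(k_0r)^2/6$. The
second is a hole that opens to the left of the origin at
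$\rho\lambda_0^3\approx30$, where $\rho$ is the density and
$\lambda_0=2\pi/k_0$. It lies above a gap that their approximate theory predicts
for $\re\hat G$. The lower spiral has to pass underneath this hole. We ask what
becomes of it there: how long does a pair live when its frequency falls in the
gap?

The self-consistent theory of \cite{gs11} reproduces the hole but omits the
pairs. Simulations show that the gap contains localized states \cite{gs13}, and
the mobility edges have been mapped numerically \cite{ss18}. For localized
states one expects $\ln\Gamma$ to be proportional to the depth, and hence a
distribution of rates close to $1/\Gamma$ \cite{pinheiro04,kottos}, although a
different power has also been fitted \cite{bellando}. Among rigorous results,
localization is known for Poisson potentials \cite{ghk} and, at negative
energies, for point interactions on a lattice \cite{hkk}. Close pairs are known
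to dominate the density of states of Poisson point interactions at very
negative energies \cite{kmn}.

A localization theorem, however, bounds $\Gamma$ only from above. In one
dimension transfer matrices supply the matching lower bound \cite{klopp}. In
higher dimensions, unique continuation gives a general lower bound of the form
$\exp(-CL^{4/3}\ln L)$ for resonance widths of a bounded potential of size $L$
\cite{kv}. We know of no two-sided asymptotics for the exponentially small
widths of a three-dimensional random medium.

This paper obtains such asymptotics for the pair modes in the gap, in the limit
of a large and then dense cloud. The upper bound is a localization estimate
along established lines. The main point is the lower bound. Causality and
conservation of energy limit the attenuation that a cloud can produce,
integrated over all frequencies. We show that the gap uses up this entire
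allowance, so that the localization estimate has to be sharp. We then transfer
this statement from typical frequencies to the eigenvalues themselves.

\section{Summary of main results}
\label{sum}

We set $k_0=1$. The $N=\rho L^3$ points are independent and uniform in
$V=L\Omega$, where $\Omega\subset\mathbb R^3$ is a fixed bounded open convex set
of unit volume. The depth $d(y)$ is the distance from $y$ to the boundary of
$V$. It is convenient to use $\hat M=\hat G+\rmi\hat{\mathbb I}$, whose
eigenvalues are $z=x+\rmi\Gamma$. We call $x$ the frequency. Put
\begin{equation}
\alpha=4\pi\rho=\frac{\rho\lambda_0^3}{2\pi^2},\qquad
\kappa(x)=\sqrt{\frac{\alpha}{|x|}-1}\quad(-\alpha<x<0).
\end{equation}
To leading order in the density, $(-\alpha,0)$ is the gap of \cite{sg}. We fix
$1<\sigma_1<\sigma_2<\infty$ and let
$I=[-\alpha/\sigma_1,-\alpha/\sigma_2]$. A probability {\em vanishes in the
dense limit} if its $\lim_{\rho\to\infty}\limsup_{L\to\infty}$ is zero.

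A point source of real frequency $x$, placed at $y$, radiates the power
\begin{equation}
P(y,x)=1+\im v_y^T(x-\hat M)^{-1}v_y,\qquad
(v_y)_j=\frac{\rme^{\rmi|r_j-y|}}{|r_j-y|},
\label{power}
\end{equation}
in units of its power in empty space. Our results are the following.

\begin{itemize}
\item The radiated power obeys a deterministic sum rule (\sref{frame}).
\begin{theorem}\label{thsum}
For any distinct points $y,r_1,\ldots,r_N$,
\[
\int_{-\infty}^{\infty}\bigl[P(y,x)-1-\ln P(y,x)\bigr]\rmd x
\le\pi\sum_j\frac1{|r_j-y|^2}.
\]
\end{theorem}

\item In the gap, the attenuation is asymptotically equal to $\kappa$
(sections \ref{upper} and \ref{lower}).
\begin{theorem}\label{thsource}
Let $y$ and $x$ be uniform in $V$ and $I$, independent of each other and of the
cloud. For every $\eps>0$, the probability that
$|\ln P(y,x)+2\kappa(x)d(y)|>\eps L$ vanishes in the dense limit.
\end{theorem}

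\item The main result concerns the eigenvalues (\sref{pairs}). Call a pair
$\{i,j\}$ {\em close} if $\sigma_1\le\alpha r_{ij}\le\sigma_2$. Call it
{\em $\eps$-typical} if $\hat M$ has an eigenvalue $x+\rmi\Gamma$ with an
eigenvector $\psi$ such that
\begin{eqnarray}
\|\psi-(e_i-e_j)/\sqrt2\|\le\eps,\qquad |x\,r_{ij}+1|\le\eps,\nonumber\\
\bigl|\ln\Gamma+2\sqrt{\alpha r_{ij}-1}\;d(r_i)\bigr|\le\eps L.
\label{typical}
\end{eqnarray}
Here $e_i$ are the coordinate vectors.
\begin{theorem}\label{thpair}
For every $\eps>0$, the probability that the pair $\{1,2\}$ is not
$\eps$-typical, given that it is close, vanishes in the dense limit.
\end{theorem}
\end{itemize}

A close pair therefore keeps the frequency and the eigenvector that it would
have in empty space, but its decay rate falls from $r^2/6$ to a value set by
its depth. In \sref{appl} we deduce the distribution of these rates on the
logarithmic scale, and a bound on the smallest rate of the cloud.

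\section{General framework}
\label{frame}

\subsection{Fields and sources}

Let $g(r)=\rme^{\rmi|r|}/|r|$, so that $(-\Delta-1)g=4\pi\delta$. A {\em field}
at frequency $z$ with {\em charges} $\varphi_j$ is a function that satisfies
\begin{equation}
u(r)=\varphi_j\left(\frac1{|r-r_j|}+z\right)+o(1),\qquad r\to r_j.
\label{bc}
\end{equation}
Let $J$ be a compactly supported source that vanishes near the points. The
outgoing field with $(-\Delta-1)u=4\pi J$ away from the points is
\begin{equation}
u=g*J+\sum_j\varphi_jg(\cdot-r_j),\quad
\varphi=(z-\hat M)^{-1}v,\quad v_j=(g*J)(r_j).
\label{field}
\end{equation}
Its far field is the following function of the direction $n$:
\[
\Phi=\tilde J+\hat E\varphi,\qquad
\tilde J(n)=\int\rme^{-\rmi n\cdot r}J(r)\,\rmd^3r,\qquad
(\hat E\varphi)(n)=\sum_j\varphi_j\rme^{-\rmi n\cdot r_j}.
\]
Norms of far fields are $L^2$ norms for the probability measure $\rmd n$ on the
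sphere. A compactly supported field is the outgoing field of its own source,
and its far field vanishes.

The matrix $\hat E^\dagger\hat E=\im\hat M$ is the sinc matrix, which is
positive definite. Hence each eigenvector obeys
\begin{equation}
\Gamma\|\psi\|^2=\|\hat E\psi\|^2>0.
\label{gamma}
\end{equation}
For real $z$ and real $J$ we have $\hat E^\dagger\tilde J=\im v$ and
$\|\hat E\varphi\|^2=-\im\varphi^\dagger v$. Together these give the optical
theorem
\begin{equation}
\|\Phi\|^2=\|\tilde J\|^2+\im v^T\varphi.
\label{optical}
\end{equation}
For $J=\delta_y$ we write $\varphi_y$ and $\Phi_y$, and we set
$W(y,y')=v_y^T(z-\hat M)^{-1}v_{y'}$. Then $P(y,x)=\|\Phi_y\|^2$. Away from the
points, $\Phi_y$ and $W$ solve the Helmholtz equation in each spatial variable.

\subsection{The sum rule}

Sum rules that are linear in the emission rate are well known
\cite{barnett,carminati}. The next one is a relative of the logarithmic trace
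inequalities of spectral theory \cite{dk,lns}. We need it for several sources
at once. \Eref{optical} and the case of one point source give
theorem~\ref{thsum}.

\begin{lemma}\label{lsum}
Let $J_1,\ldots,J_p$ be sources with orthonormal $\tilde J_m$, and let $v_m$ be
their vectors in \eref{field}. Let $\hat P(x)$ be the Gram matrix of their far
fields. Then
\[
\int_{-\infty}^\infty\Tr\bigl[\hat P-\hat{\mathbb I}-\ln\hat P\bigr]\rmd x
\le\pi\sum_m\|v_m\|^2 .
\]
\end{lemma}

\pf Collect the columns $\tilde J_m$ and $v_m$ into $\hat Q$ and $\hat v$. Put
$\hat X=\hat E(z-\hat M)^{-1}\hat v$ and
$\hat t=\hat{\mathbb I}+\hat Q^\dagger\hat X$. Since $\hat Q$ is an isometry,
$\hat P=(\hat Q+\hat X)^\dagger(\hat Q+\hat X)\ge\hat t^\dagger\hat t$ for real
$z$. The integrand is therefore at most
\begin{equation}
\Tr\hat X^\dagger\hat X+2\re\Tr(\hat t-\hat{\mathbb I})-2\ln|\det\hat t\,|.
\label{three}
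\end{equation}
It is also nonnegative, so we may take all integrals as principal values at
infinity.

The resolvent is analytic in the lower half-plane, which gives
$\int(x-\hat M)^{-1}\rmd x=\rmi\pi\hat{\mathbb I}$. Moreover
\begin{equation}
\im(x-\hat M)^{-1}=(x-\hat M^\dagger)^{-1}\hat E^\dagger\hat E(x-\hat M)^{-1}.
\label{imres}
\end{equation}
Thus the first term of \eref{three} integrates to $\pi\sum_m\|v_m\|^2$. The
second integrates to $-2\pi\,\im\tau$, where
$\tau=\Tr\hat Q^\dagger\hat E\hat v$.

Finally, $\det\hat t=\prod_k(z-\zeta_k)/(z-z_k)$ with $\im z_k>0$. Its
expansion at infinity shows that $\tau=\sum_k(z_k-\zeta_k)$. Hence
\[
\int\ln|\det\hat t\,|\,\rmd x=\pi\sum_k(|\im\zeta_k|-\im z_k)\ge-\pi\,\im\tau ,
\]
and the last two terms of \eref{three} have a nonpositive total integral. \qed

\subsection{Two auxiliary facts}

For real $x$, let $\delta$ be the distance from $x$ to the spectrum of
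$\hat M$. Then
\begin{equation}
\|(x-\hat M)^{-1}\|\le2N/\delta.
\label{ds}
\end{equation}
This is a form of a bound of Davies and Simon \cite{davies}. To see it, bring
the resolvent to triangular form by a unitary transformation. Its diagonal
entries have modulus at most $1/\delta$. Its imaginary part is positive by
\eref{imres}, so the other entries have modulus at most $2/\delta$.

We also use propagation of smallness from measurable sets \cite{vessella,ae}.
The following statement is obtained from the published one for balls by a
finite chain of balls.

\begin{lemma}\label{lsmall}
Let $K\subset\mathbb R^m$ be compact, connected and of positive measure. Let
$U$ be a complex neighbourhood of $K$, and let $\eta>0$. There are $C$ and
$\nu\in(0,1]$, depending only on $K,U,\eta$, such that
$\sup_K|\Psi|\le C(\sup_{K'}|\Psi|)^\nu$ whenever $\Psi$ is holomorphic with
$|\Psi|\le1$ in $U$ and $K'\subset K$ has measure at least $\eta|K|$.
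\end{lemma}

To apply it, recall that a Helmholtz solution bounded by $1$ in a ball of
radius $b\le1$ extends holomorphically to a neighbourhood of width $cb$ of the
concentric ball of radius $b/2$. The extension is bounded by an absolute
constant. The same holds for $W$ in its six variables.

\section{Upper bound on the radiated field}
\label{upper}

In this section and the next, the cloud may have $N$ or $N-2$ points. The
number $\eps>0$ is small, $\rho$ is large, and $L$ is large given $\rho$.
Constants $C,c>0$ may depend on $\eps,\sigma_1,\sigma_2,\Omega$. Constants
$C_\rho,c_\rho>0$ may also depend on $\rho$. The symbol $o(1)$ refers to
$\rho\to\infty$ and is uniform in $x\in I$. We put
\[
a=1/|x|\asymp\rho^{-1},\qquad b=\rho^{-0.8},\qquad s=\rho^{-0.7},\qquad
\Lambda=\ln\rho .
\]

Fix $y\in V$ with $d=d(y)\ge\eps L$. We call $x\in I$ {\em good} if the ball
$B(y,2s)$ contains no point of the cloud and, for all $y',y''\in B(y,b)$,
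\begin{eqnarray}
\|(x-\hat M)^{-1}\|\le N^3,\label{g1}\\
|W(y',y'')|\le C\rho^{0.8},\qquad\|\varphi_{y'}\|^2\le C\rho^{-0.2},
\label{g2}\\
\|\Phi_{y'}\|\le\rme^{-(1-\eps)\kappa d}.\label{g3}
\end{eqnarray}

\begin{proposition}\label{pgood}
For a suitable $C$, the probability that a uniformly chosen $x\in I$ is not
good vanishes in the dense limit, uniformly in $y$.
\end{proposition}

The proof is a multiscale argument \cite{fs}, written in terms of fractional
moments \cite{am}. Its starting point is that a finely dispersed cloud acts as
the constant potential $\alpha a$, as in \cite{fht}.

\subsection{Periodic boxes}

On a flat torus containing $n$ points, let $H_x$ be $-\Delta$ with the
conditions \eref{bc}. We use the following standard facts
\cite{albeverio,teta}. For real $x$, this operator is self-adjoint and bounded
below, with discrete spectrum. Its form domain is independent of $x$ and
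contains $H^1$ as a subspace of codimension $n$, on which the form is the
Dirichlet integral. The form depends on $x$ only through the term
$4\pi x\|\varphi\|^2$.

A {\em box of scale $\ell\ge2$} is a cubic torus whose side $T$ is uniform in
$[4\ell,5\ell]$, filled with Poisson points of density $\rho$. In a box we
define
\[
R=(H_x-1)^{-1},\qquad F_\ell=\|1_{B(0,1)}\,R\,1_{B(0,\ell)^c}\|.
\]
For a random variable $X\ge0$, put $[X]_p=\langle X^{1/p}\rangle^p$, where the
angular brackets denote the average. H\"older's inequality reads
$[XY]_{p+q}\le[X]_p[Y]_q$.

\begin{lemma}\label{lwegner}
In a box of scale $\ell$, $[(1+n)^4\|R\|]_2\le(\rho\ell)^C$.
\end{lemma}

\pf Fix $n$ and the positions rescaled to the unit torus. Let
$\mathcal E_k(\cdot)$ be the eigenvalues of the operator on that torus, as
functions of the frequency. They are nondecreasing by the min--max principle.
By scaling,
\[
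\|R\|=T^2/\min_k|h_k(T)|,\qquad h_k(T)=\mathcal E_k(Tx)-T^2 .
\]
Since $x<0$, each $h_k$ decreases at a rate of at least $2T$. Comparison with
the free Laplacian shows that at most $n+C\ell^3$ of the $h_k$ ever enter
$[-1,1]$. The average of $\|R\|^{1/2}$ over $T$ is therefore at most
$C(n+\ell^3)$.

Multiply this by $(1+n)^2$ and by the maximum over $T$ of the Poisson
probability of $n$. The sum over $n$ is at most $C(\rho\ell^3)^4$. \qed

Suppose that a ball $B(y,\ell+1)$ contains $n$ points. Between the radii $\ell$
and $\ell+1$ there is an empty shell of thickness $1/(n+1)$. Let $\chi$ be a
radial cutoff that drops from $1$ to $0$ in the middle third of this shell.
Multiplication by $\chi$ preserves \eref{bc}. If $u$ solves the Helmholtz
equation in the shell, the interior gradient estimate gives
\begin{equation}
\|[\Delta,\chi]u\|\le C(1+n)^2\|u\|_{\rm shell}.
\label{comm}
\end{equation}

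For a Poisson configuration, we {\em attach} a box of scale $\ell$ at $y$ by
keeping the points in $B(y,\ell+1)$ and choosing the side and the remaining
points independently. If $u$ is a field without sources in that ball, then
$\chi u=-R[\Delta,\chi]u$ in the attached box. Consequently
\begin{equation}
\|u\|_{B(y,1)}\le C(1+n)^2F_\ell\,\|u\|_{B(y,\ell+1)}.
\label{geom}
\end{equation}

\subsection{The initial scale}

Let $\Lambda^2\le\ell\le3\Lambda^2$. Divide the box into cubic cells of side
$h\in[\rho^{-0.3},2\rho^{-0.3}]$. Call the box {\em regular} if two conditions
hold. First, all distances between its points exceed $2s$. Second, each cell
contains at least $(1-\rho^{-0.01})\rho h^3$ points that are farther than $b$
from its faces. The first condition fails with probability at most
$C\ell^3\rho^2s^3$. The second fails with probability at most
$\exp(-c\rho^{0.08})$, by the Chernoff bound. A box is thus irregular with
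probability at most $\rho^{-1/20}$.

In a regular box we replace each point by a weak potential on a sphere, an idea
familiar from the dilute Bose gas \cite{ly}. Let $u$ be a real field without
sources in $B(r_j,s)$, and put $t=|r-r_j|$. There $u$ is the sum of
$\varphi_j\cos t/t$ and a regular solution whose value at $r_j$ is
$x\varphi_j$. Define $\tilde u$ by replacing $\cos t/t$ with
$\cot b\,\sin t/t$ for $t<b$. Write $\bar w_j$ for the mean of a function $w$
over the sphere $t=b$, and $\delta_j^b$ for the uniform probability measure on
that sphere. Then
\[
\bar u_j=\varphi_j\frac{\sin b}{b}(\cot b+x)=-(1+o(1))\frac{\varphi_j}a ,
\]
and the jump of the radial derivative gives
\begin{eqnarray}
(-\Delta-1)\tilde u+\gamma\sum_j\bar u_j\delta_j^b=0,\label{shell}\\
\gamma=\frac{4\pi(b/\sin b)^2}{1/a-\cot b}=4\pi a(1+o(1)).\nonumber
\end{eqnarray}
On $B(r_j,b)$, the norm of $u-\tilde u$ is at most $C|\varphi_j|b^{1/2}$. The
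radial part of $\tilde u$ has norm at least $c|\varphi_j|b^{3/2}/a$ there. So
the norms of $u$ and $\tilde u$ on this ball agree up to a factor $1+o(1)$.

We claim that every real $w\in H^1$ satisfies
\begin{eqnarray}
Q(w)&:=&\|\nabla w\|^2-\|w\|^2+\gamma\sum_j\bar w_j^2\nonumber\\
&\ge&(1-o(1))\|\nabla w\|^2+(\kappa^2-o(1))\|w\|^2.
\label{coercive}
\end{eqnarray}
In one cell, keep $m=\lceil(1-\rho^{-0.01})\rho h^3\rceil$ of the points
provided by regularity, so that $\gamma m=(\alpha a+o(1))h^3$. Let $w_0$ be the
mean of $w$ over the cell. The trace inequality on $B(r_j,b)$ and the
Sobolev--Poincar\'e inequality on the cell give
$|\bar w_j-w_0|^2\le Cb^{-1}\|\nabla w\|_{\rm cell}^2$. It follows that
\[
\bar w_j^2\ge(1-\rho^{-0.05})w_0^2
-C\rho^{0.05}b^{-1}\|\nabla w\|_{\rm cell}^2 .
\]
Now $h^3/b\le8\rho^{-0.1}$, and
$h^3w_0^2\ge\|w\|^2_{\rm cell}-Ch^2\|\nabla w\|^2_{\rm cell}$. Summing over
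points and cells proves \eref{coercive}, because $\alpha a-1=\kappa^2$.

An Agmon estimate turns \eref{coercive} into decay. Let $\Pi$ be the map that
acts radially in each $B(r_j,s)$ by $t\mapsto s(t-b)_+/(s-b)$ and is the
identity elsewhere. It has Lipschitz constant $1+o(1)$ and moves points by at
most $b$. With $\mu=(1-\eps/3)\kappa$, define
\[
\theta(r)=\bigl(\rme^{-\mu|\Pi r|}-\rme^{-\mu(\ell-1)}\bigr)_+ .
\]
This weight is constant on each $B(r_j,b)$.

Let $u$ be a real field without sources in $B(0,\ell)$. Testing \eref{shell}
against $\theta^2\tilde u$ gives $Q(\theta\tilde u)=\|\tilde u\nabla\theta\|^2$.
By \eref{coercive},
\[
(\kappa-o(1))\|\theta\tilde u\|\le(1+o(1))\mu
\bigl(\|\theta\tilde u\|+2\rme^{-\mu(\ell-1)}\|u\|_{B(0,\ell)}\bigr).
\]
Hence $\|u\|_{B(0,1)}\le C\rme^{-\mu\ell}\|u\|_{B(0,\ell)}$. In every box,
regular or not, we conclude that
\[
F_\ell\le\|R\|\,(C\rme^{-\mu\ell}+1_{\rm irregular}).
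\]
Take $p_0=2+\lceil60\sqrt{\sigma_2}\,\Lambda\rceil$, so that
$\rho^{-(p_0-2)/20}\le\rme^{-\mu\ell}$. Lemma~\ref{lwegner} and H\"older's
inequality give
\begin{equation}
\ln[F_\ell]_{p_0}\le-\mu\ell+C\Lambda,\qquad\Lambda^2\le\ell\le3\Lambda^2.
\label{start}
\end{equation}

\subsection{Larger scales}

Consider a box of scale $\ell'=2\ell+2$, with $n'$ points and resolvent $R'$.
Cover the complement of $B(0,\ell')$ by $C\ell^3$ unit balls with centres $y'$
in that complement. The balls $B(0,\ell+1)$ and $B(y',\ell+1)$ are disjoint.
Apply \eref{geom} at $0$, take the adjoint, and apply it again at $y'$. This
gives
\[
F_{\ell'}\le C(1+n')^4\|R'\|\sum_{y'}F_\ell^{(0)}F_\ell^{(y')}.
\]
Given the side of the large box, the two factors in each term are independent
copies of $F_\ell$. For $p\ge1$ the function $X\mapsto X^{1/p}$ is subadditive,
so
\[
[F_{\ell'}]_{p+2}\le(\rho\ell)^C(C\ell^3)^p\,[F_\ell]_p^2 .
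\]

Any $\ell\ge\Lambda^2$ is a term of a sequence $\ell_{k+1}=2\ell_k+2$ with
$\ell_0\in[\Lambda^2,3\Lambda^2]$. The numbers
$\tau_k=\ln[F_{\ell_k}]_{p_0+2k}$ satisfy
\[
\tau_{k+1}\le2\tau_k+C(\Lambda+k)(\ln\Lambda+k).
\]
Together with \eref{start}, this yields
\[
\tau_k\le2^k(-\mu\ell_0+C\Lambda\ln\Lambda)\le-(\mu-o(1))\ell_k .
\]
By Markov's inequality, for all $\ell\ge\Lambda^2$,
\begin{equation}
{\rm Prob}\bigl(F_\ell>\rme^{-(1-\eps/2)\kappa\ell}\bigr)
\le\exp[-c\ell/\ln(\rho\ell)].
\label{decay}
\end{equation}

\subsection{Proof of proposition \ref{pgood}}

By \eref{ds}, condition \eref{g1} fails only on a set of frequencies of length
at most $4/N$. Fix $x\in I$. Take the sequence $\ell_0,\ldots,\ell_K$ that ends
at $\ell_K=d-2$, and attach a box of each scale to the cloud at $y$. We impose
the following conditions.
\begin{itemize}
\item The first box is regular, and $B(y,2s)$ is empty.
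\item In the box of scale $\ell_k$ we have
$F_{\ell_k}\le\rme^{-(1-\eps/2)\kappa\ell_k}$. Moreover $n$, $\|R\|$ and the
inverse of the smallest distance between points are all at most
$\exp(\ell_k^{3/4})$.
\end{itemize}
For a Poisson cloud, \eref{decay}, lemma~\ref{lwegner} and a first moment bound
for close points show that the failure probabilities sum to $o(1)$.

The same is true for our cloud, which has a fixed number of points. Indeed, its
restriction to a ball has a density with respect to the Poisson law. By
Stirling's formula, this density is at most $C$ if the ball has volume at most
$|V|/2$, and it is always at most $C\sqrt N$. The latter factor is needed only
when $\ell_k\ge cL$, and is then harmless.

For $y'\in B(y,b)$, let $J_{y'}$ be a smooth radial bump of radius $b$ centred
at $y'$. Normalize it so that $\int J_{y'}w=w(y')$ for regular Helmholtz
solutions $w$. It produces the same charges and far field as $\delta_{y'}$, and
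\[
\|J_{y'}\|_2\le Cb^{-3/2},\qquad\|J_{y'}\|_{6/5}\le Cb^{-1/2}.
\]
If $u$ is its field in the cloud, then
\begin{equation}
W(y'',y')=\int J_{y''}u+O(1/b).
\label{wsmear}
\end{equation}

Let $u_k=4\pi R_kJ_{y'}$ be its field in the $k$th box. In the first box,
$Q(\tilde u_0)=4\pi\int J_{y'}\tilde u_0$. By \eref{coercive} and the Sobolev
inequality, both $\|\tilde u_0\|_{H^1}^2$ and $\gamma\sum_j\bar u_{0,j}^2$ are
at most $C/b$. Hence $|\int J_{y''}u_0|\le C/b$, and the vector of charges of
$u_0$ has squared norm at most $Ca/b$.

Next let $\chi_k$ be the cutoff at scale $\ell_k$, and put
$f_k=-[\Delta,\chi_k]u_k$. By \eref{comm} and the imposed conditions,
\[
\|f_k\|\le\rme^{-(1-2\eps/3)\kappa\ell_k},\qquad
u_{k+1}=\chi_ku_k-R_{k+1}f_k .
\]
If all distances between points exceed $2\delta$, with $\delta\le1$, the vector
of charges of $Rf$ has norm at most $C\delta^{-1/2}(\|Rf\|+\|f\|)$. This follows
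by testing the equation against a bump of radius $\delta$ at each point. Each
step therefore increases the norm of the charges, and changes
$\int J_{y''}u_k$, by at most $\rme^{-c\ell_k}$. The sum of these errors is at
most $\rme^{-c\Lambda^2}$.

Finally, $u$ equals $\chi_Ku_K$ minus the outgoing field of $f_K/4\pi$. By
\eref{field} and \eref{g1}, the charges of this last field, its far field and
its values near $y$ are at most $L^C\|f_K\|$. The field $\chi_Ku_K$ has no far
field. This proves \eref{g3} and, with \eref{wsmear}, also \eref{g2}. \qed

\section{Lower bound on the radiated field}
\label{lower}

The integral of the attenuation over the gap is
\begin{equation}
\int_{-\alpha}^0\kappa(x)\,\rmd x=\frac{\pi\alpha}2 .
\label{area}
\end{equation}
At the centre of a spherical cloud of radius $d$, the right-hand side in
theorem~\ref{thsum} is asymptotically $\pi\alpha d$. This is exactly what
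\eref{g3} requires, since $\int2\kappa d\,\rmd x=\pi\alpha d$. At other
positions we recover this agreement by aiming the source at the nearest part of
the boundary. We use two such sources, for a reason that appears in
\sref{pairs}.

\begin{proposition}\label{plower}
Given $\eps>0$, for each $y$ with $d=d(y)\ge\eps L$ there are differential
operators $D_1,D_2$, whose orders and constant coefficients are bounded
independently of $\rho,L,y$, with the following property. Call $x$
{\em very good} if it is good and
\begin{equation}
\bigl\|(c_1D_1+c_2D_2)\Phi_{y'}|_{y'=y}\bigr\|\ge\rme^{-(1+\eps)\kappa d}
\label{verygood}
\end{equation}
for all unit vectors $(c_1,c_2)\in\mathbb C^2$. If $\rho$ and then $L$ are large
enough, a uniformly chosen $x\in I$ is very good with probability at least
$1-\eps$, uniformly in $y$.
\end{proposition}

\pf Let $\eps_1\le\eps$ be small. Let $l(n)$ be the distance from $y$ to the
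boundary in the direction $n$, and let $n_0$ point to a nearest boundary point.
By convexity, $l(n)\le d/(n\cdot n_0)$ when $n\cdot n_0>0$. In every direction
$l(n)\le Cd$.

Approximate two orthonormal functions supported in a small cap around $n_0$ by
polynomials, and orthonormalize them. This gives orthonormal polynomials
$q_1,q_2$, fixed up to a rotation, with
\[
\int|q_m(n)|^2l(n)\,\rmd n\le(1+\eps_1/2)\,d .
\]
Take $J_m=q_m(-\rmi\nabla)\delta_y$ and $D_m=q_m(\rmi\nabla)$. The far field of
$J_m$ is $D_m\Phi_{y'}|_{y'=y}$, and the $\tilde J_m$ are orthonormal.

For $t\ge s$ we have
\[
|(g*J_m)(y+tn)|^2=|q_m(n)|^2t^{-2}+O(t^{-3}),
\]
with a constant that may depend on $\rho$. The sum of this function over the
points outside $B(y,s)$ has mean $\alpha\int|q_m|^2l\,\rmd n+O(\ln L)$. Its
variance stays bounded as $L\to\infty$. Thus
$\|v_m\|^2\le(1+\eps_1)\alpha d$, except with a probability that vanishes in
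the dense limit.

Let $P_1(x),P_2(x)$ be the eigenvalues of $\hat P(x)$, and put
$\kappa_m=(\ln(1/P_m)-1)_+/2d$. Lemma~\ref{lsum} gives
\begin{equation}
\int(\kappa_1+\kappa_2)\,\rmd x\le(1+\eps_1)\pi\alpha .
\label{budget}
\end{equation}

Apply proposition~\ref{pgood} with $\eps_1$, on a larger interval of the same
type that carries a fraction $1-\eps_1$ of the integral \eref{area}. Except
with vanishing probability, its good set $\mathcal G$ satisfies
$\int_{\mathcal G}\kappa\,\rmd x\ge(1-2\eps_1)\pi\alpha/2$. On $\mathcal G$,
the bound \eref{g3} and interior estimates for Helmholtz solutions give
$P_m\le C_\rho\rme^{-2(1-\eps_1)\kappa d}$. Hence
$\kappa_m\ge(1-2\eps_1)\kappa$ on $\mathcal G$ for large $L$. Subtracting this
lower bound from \eref{budget}, we find
\[
\int_{\mathcal G}\sum_m\bigl[\kappa_m-(1-2\eps_1)\kappa\bigr]\rmd x
\le5\pi\alpha\eps_1 ,
\]
where both terms of the integrand are nonnegative.

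It follows that $\max_m\kappa_m\le(1+\eps/2)\kappa$ on $I\cap\mathcal G$,
outside a set of length $C\alpha\eps_1$. This $C$ does not depend on $\eps_1$.
For large $L$ the inequality implies \eref{verygood}. Since $|I|\asymp\alpha$,
it remains to choose $\eps_1$ small. \qed

\noindent{\it Proof of theorem \ref{thsource}.} Fix $\eta>0$ and let $x$ be very
good. Choose a unit vector $\omega$ in the space of far fields such that the
scalar product $f(y')=(\omega,\Phi_{y'})$ satisfies
$|D_1f(y)|\ge\rme^{-(1+\eps)\kappa d}$. By interior estimates,
\[
\sup_{B(y,b/4)}|f|\ge c_\rho\rme^{-(1+\eps)\kappa d}.
\]
By \eref{g3}, the holomorphic extension of $f$ is bounded by
$C\rme^{-(1-\eps)\kappa d}$, with an absolute constant $C$.

Rescale by $b$ and apply lemma~\ref{lsmall}. Outside a fraction $\eta$ of
$B(y,b/4)$ we obtain
\[
\rme^{-(1+3\eps/\nu)\kappa d}\le\|\Phi_{y'}\|\le\rme^{-(1-\eps)\kappa d},
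\]
where $\nu$ depends only on $\eta$. Now take $y$ uniform in $V$ and $y'$ uniform
in $B(y,b/4)$. As $L\to\infty$, the law of $y'$ approaches the uniform law in
total variation. The event $d(y)<\eps L$ has probability $O(\eps)$. Choosing
$\eta$ and then $\eps$ small proves the theorem. \qed

\section{Eigenvalues of close pairs}
\label{pairs}

We now prove theorem~\ref{thpair}. Two difficulties remain. The frequency of a
pair is not independent of the cloud, so it might avoid the very good set. In
addition, the fields radiated by its two points might cancel. We resolve both
by using the length of the pair to select the frequency, and its position and
orientation to exclude cancellation.

From now on $\hat M$, $W$, $\varphi_y$ and $\Phi_y$ refer to the other $N-2$
points. Write the positions of the pair as
\begin{equation}
y_1=y+p/\alpha,\qquad y_2=y_1+\sigma e/\alpha .
\label{param}
\end{equation}
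Take $y$ uniform in $V$, $p$ uniform in the unit ball, and $e$ uniform on the
unit sphere. Let $\sigma\in[\sigma_1,\sigma_2]$ have density proportional to
$\sigma^2$. These variables are independent of each other and of the remaining
points. Up to a total variation error that tends to zero as $L\to\infty$, this
is the law of a pair conditioned to be close. We fix $y$ with
$d=d(y)\ge\eps L$, and we fix the other points.

Define the $2\times2$ matrix
\[
\Sigma_{mn}(z)=g(y_m-y_n)+W(y_m,y_n;z),
\]
where $g(0)$ stands for $\rmi$. If $\hat\Sigma(z)c=zc$, then $z$ is an
eigenvalue of the full $N\times N$ matrix. The eigenvector and its far field
are
\begin{equation}
\psi=(c,\;c_1\varphi_{y_1}+c_2\varphi_{y_2}),\qquad
c_1\Phi_{y_1}+c_2\Phi_{y_2}.
\label{vector}
\end{equation}

\subsection{The resonance condition}

Let $x$ be good. Put $w=\re W$ and $A(y')=[w(y',y')-x]^{1/2}$. The quantity
under the root is $(1+o(1))|x|$, by \eref{g2}. We say that the pair is
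{\em resonant} at $x$ if
\begin{equation}
\frac{\cos|y_1-y_2|}{|y_1-y_2|}+w(y_1,y_2)=A(y_1)A(y_2).
\label{resonant}
\end{equation}
This relation is symmetric in the two points. When it holds,
$\re\hat\Sigma(x)-x$ is the rank one matrix with entries $A(y_m)A(y_n)$. Its
null vector is proportional to
\begin{equation}
\bigl(1/A(y_1),\,-1/A(y_2)\bigr).
\label{null}
\end{equation}

Divide \eref{resonant} by $\alpha$. It becomes
\[
1/\sigma=|x|/\alpha+O(\rho^{-0.2}).
\]
Because $b\gg1/\alpha$, the error term is holomorphic and obeys the same bound
on a fixed complex neighbourhood of the range of $(p,e,\sigma)$. To give this a
meaning for $e$, we write $e=\xi/\sqrt{\xi\cdot\xi}$ with $1\le|\xi|\le2$. By
the implicit function theorem there is a unique resonant length
\[
\sigma(x;p,e)=\alpha/|x|+o(1).
\]
It is holomorphic in $(p,\xi)$ on a neighbourhood that depends only on
$\sigma_1$ and $\sigma_2$.

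For two good frequencies, the resolvent identity and \eref{g2} give
\[
|W(x)-W(x')|=|x-x'|\,|\varphi_{y'}(x)^T\varphi_{y''}(x')|
\le C\rho^{-0.2}|x-x'| ,
\]
where $W$ is evaluated at $(y',y'')$. Inserting this in \eref{resonant} shows
that, for fixed $p$ and $e$,
\begin{equation}
\left|\frac1{\sigma(x;p,e)}-\frac1{\sigma(x';p,e)}\right|
=(1+o(1))\frac{|x-x'|}\alpha .
\label{lip}
\end{equation}
Consequently, a set of good frequencies that fills a fraction $f$ of $I$ is
mapped onto a set that fills a fraction at least $f-o(1)$ of
$[1/\sigma_2,1/\sigma_1]$.

\subsection{Absence of cancellation}

Fix $\eta>0$ and let $x$ be very good. We claim that the resonant pair
satisfies
\begin{equation}
\left\|\frac{\Phi_{y_1}}{A(y_1)}-\frac{\Phi_{y_2}}{A(y_2)}\right\|
\ge\rme^{-(1+5\eps/\nu)\kappa d}
\label{nocancel}
\end{equation}
for all $(p,e)$ outside a set of probability $\eta$. The exponent $\nu>0$
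depends only on $\eta,\sigma_1,\sigma_2$.

The left-hand side would vanish if $\Phi_{y'}$ were proportional to $A(y')$.
The second source rules this out. Choose a unit combination
$D=c_1D_1+c_2D_2$ with $DA(y)=0$. By \eref{verygood}, there is a unit vector
$\omega$ such that $f(y')=(\omega,\Phi_{y'})/A(y')$ obeys
\begin{equation}
\bigl|D\bigl[A\,(f-f(y))\bigr](y)\bigr|\ge\rme^{-(1+\eps)\kappa d}.
\label{jet}
\end{equation}
By \eref{g2} and \eref{g3}, $f$ is holomorphic and bounded by
$C\rme^{-(1-\eps)\kappa d}$ on a complex ball of radius $cb$ around $y$.

On the real ball $B_*=B(y,1/(4\alpha))$, apply the interpolation inequality
\[
\|h\|_{C^k}^2\le C_\rho\|h\|_{C^0}\|h\|_{C^{2k}}
\]
to $h=f-f(y)$, with $k$ the order of $D$. With \eref{jet} it gives
\begin{equation}
\sup_{y'\in B_*}|f(y')-f(y)|\ge c_\rho\rme^{-(1+3\eps)\kappa d}.
\label{osc}
\end{equation}

Next consider two points of $B(y,1/\alpha)$ whose distance lies between
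$1/(4\alpha)$ and $3/(4\alpha)$. They have a common resonant partner. Indeed,
the partners of the first point form a connected surface, within
$o(1)/\alpha$ of the sphere of radius $a>1/\alpha$ around it. Along this
surface the distance to the second point varies from less than $a-1/(5\alpha)$
to more than $a+1/(5\alpha)$. The intermediate value theorem then gives
\eref{resonant} for the second point as well.

Every point of $B_*$ is at such a distance from one fixed point at distance
$1/(2\alpha)$ from $y$. So any two points of $B_*$ are joined by a chain of four
resonant pairs of the form \eref{param}. By \eref{osc}, the function
\[
\Psi(p,\xi)=f(y_1)-f(y_2),\qquad\sigma=\sigma(x;p,e),
\]
has supremum at least $c_\rho\rme^{-(1+3\eps)\kappa d}$ on the connected compact
set $\{|p|\le1,\ 1\le|\xi|\le2\}$. It is holomorphic and bounded by
$C\rme^{-(1-\eps)\kappa d}$ on a fixed complex neighbourhood of that set.

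Divide $\Psi$ by this bound. The supremum of the quotient is at least
$c_\rho\rme^{-4\eps\kappa d}$. By lemma~\ref{lsmall}, for large $L$ the quotient
can be smaller than $\rme^{-5\eps\kappa d/\nu}$ in modulus only on a fraction
less than $\eta$ of the set. This proves \eref{nocancel}.

\subsection{From a resonance to an eigenvalue}

We now choose $\eps$ so small that $\eps/\nu<1/100$. Suppose that the pair is
resonant at a good $x$ and satisfies \eref{nocancel}. By \eref{optical} and
\eref{g3},
\[
\|\im\hat\Sigma(x)\|\le\Theta:=2\rme^{-2(1-\eps)\kappa d}.
\]
The matrix $\re\hat\Sigma(x)$ has the eigenvalue $x$, and its other eigenvalue
is at distance $(2+o(1))|x|$. Let $c^0$ be the normalized vector \eref{null}.
It equals $(1,-1)/\sqrt2+o(1)$.

By \eref{g1}, the functions $\hat\Sigma$, $\varphi_{y_m}$ and $\Phi_{y_m}$ are
analytic for $|z-x|\le N^{-3}/4$. Their first two derivatives are bounded by
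$L^C$ there. Moreover $\Sigma_{mn}'(x)=-\varphi_{y_m}^T\varphi_{y_n}=o(1)$.

On the disc $|z-x|\le C\Theta$, the matrix $\hat\Sigma(z)$ thus has a simple
analytic eigenvalue $\zeta(z)$, with $\zeta(x)=x+O(\Theta)$ and
$|\zeta'|\le1/2$. For a suitable $C$, the map $\zeta$ is a contraction of this
disc. Its fixed point is an eigenvalue $z$ of the full matrix, and the
corresponding vector is $c=c^0+O(\Theta)$.

By \eref{vector} and \eref{g2}, the eigenvector is
$\psi=(e_1-e_2)/\sqrt2+o(1)$. By \eref{gamma},
\[
\sqrt\Gamma\,\|\psi\|
=\|c_1^0\Phi_{y_1}(x)+c_2^0\Phi_{y_2}(x)\|+O(L^C\Theta).
\]
The vector \eref{null} has length less than one, so the first term is at least
the right-hand side of \eref{nocancel}. The error term is exponentially smaller
than that. Using \eref{g3} for the opposite inequality, we obtain
\begin{equation}
\rme^{-2(1+6\eps/\nu)\kappa d}\le\Gamma\le3\rme^{-2(1-\eps)\kappa d}.
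\label{twosided}
\end{equation}
We also have $\re z=-(1+o(1))\alpha/\sigma$ and
$\kappa(x)=\sqrt{\sigma-1}+o(1)$. The pair therefore satisfies \eref{typical}
with any prescribed accuracy, once $\eps/\nu$ is small and $\rho$ is large.

It remains to count. Average over the cloud and over $(p,e)$. By
proposition~\ref{plower} and Fubini's theorem, the frequencies that are very
good and satisfy \eref{nocancel} fill on average a fraction at least
$1-\eps-\eta$ of $I$. By \eref{lip}, the corresponding values of $1/\sigma$
miss on average a fraction at most $\eps+\eta+o(1)$ of their range. The law of
$1/\sigma$ has a density bounded in terms of $\sigma_1$ and $\sigma_2$, and
$d(y)<\eps L$ has probability $O(\eps)$. Taking $\eta$ and then $\eps$ small
completes the proof of theorem~\ref{thpair}. \qed

\section{Applications}
\label{appl}

\subsection{Distribution of decay rates}

At fixed $\rho$, the number of close pairs with $(\alpha r_{ij},d(r_i)/L)$ in a
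given rectangle has variance $O(N)$. As $L\to\infty$, their total number is
therefore asymptotic in probability to its mean,
\begin{equation}
N_{\rm pairs}\sim\frac{\sigma_2^3-\sigma_1^3}{6\alpha^2}\,N .
\end{equation}
Their empirical distribution tends to the law of $(\sigma,\mathcal D)$. Here
$\sigma$ has density proportional to $\sigma^2$ on $[\sigma_1,\sigma_2]$, and
$\mathcal D$ is the depth of an independent uniform point of $\Omega$.

Theorem~\ref{thpair} and Markov's inequality show that all but a fraction
$\eps$ of the close pairs are $\eps$-typical, except with a probability that
vanishes in the dense limit. For small $\eps$, different pairs give
non-proportional eigenvectors. They also give different eigenvalues, because
the spectrum is almost surely simple. Indeed, the discriminant is real analytic
on the connected set of configurations of distinct points. It is nonzero for
widely separated pairs of different lengths, with one isolated point added if
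$N$ is odd.

For these eigenvalues, the empirical distribution of $L^{-1}\ln(1/\Gamma)$ thus
converges in the dense limit to the law of $2\sqrt{\sigma-1}\,\mathcal D$. In
the cube considered in \cite{sg}, $\mathcal D$ has density $6(1-2t)^2$ on
$[0,1/2]$. At a given $\kappa=\sqrt{\sigma-1}$, the limit law reads
\begin{equation}
p(\Gamma)\,\rmd\Gamma=\frac3{\kappa L}
\left[1-\frac{\ln(1/\Gamma)}{\kappa L}\right]^2\frac{\rmd\Gamma}\Gamma,
\qquad\rme^{-\kappa L}<\Gamma<1.
\label{law}
\end{equation}
This is a weak limit in the variable $L^{-1}\ln\Gamma$, not a pointwise
statement about a density. In that sense it establishes, for the pair modes,
the $1/\Gamma$ law discussed in \cite{pinheiro04,kottos}, together with its
prefactor, its logarithmic correction and its cutoff.

\subsection{The longest-lived mode}

The smallest decay rate $\Gamma_{\min}$ sets the threshold in simple models of
random lasers and of optical instabilities \cite{pinheiro06,gremaud}. These
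works found $\Gamma_{\min}\propto N^{-2/3}$ at fixed density. The version based
on the closest pair was confirmed numerically in \cite{sg} for
$\rho\lambda_0^3\lesssim10$, and smaller values were observed at higher
densities.

In a sufficiently dense cloud the typical value is exponentially small. For
every $K>0$, the probability that
\[
\Gamma_{\min}>\rme^{-KL}
\]
vanishes in the dense limit. To prove this, let $t_0$ be half the inradius of
$\Omega$ and choose $\sigma_1$ with $2t_0\sqrt{\sigma_1-1}>K+1$. A fixed
positive fraction of the close pairs have depth at least $t_0L$. By the
preceding subsection, some of them are $\eps$-typical, and \eref{typical} gives
the bound.

\section{Conclusion}

We have followed the lower spiral of the random Green's matrix underneath the
spectral hole. In the limit $L\to\infty$ followed by $\rho\to\infty$, all but a
vanishing fraction of the pairs with $\alpha r\in[\sigma_1,\sigma_2]$ have a
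mode with $\ln\Gamma=-2d\sqrt{\alpha r-1}+o(L)$. The upper bound on $\Gamma$
expresses localization. The lower bound holds because the gap saturates the sum
rule of lemma~\ref{lsum}.

The exponent is identified only in this iterated limit, and the proof requires
densities far above the value $\rho\lambda_0^3\approx30$ at which the hole is
observed to open. We have not bounded the number of eigenvalues in the gap that
do not belong to close pairs, and we have no lower bound on $\Gamma_{\min}$
itself. Lemma~\ref{lsum}, on the other hand, holds for every configuration, and
so also limits the attenuation at the densities reached in simulations.

\end{document}
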